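# Correlated signal inference is intractable for some linear instruments if learning with errors is hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information field theory aims to infer fields and their power spectra for any linear instrument. We show that no polynomial-time algorithm can do this in general, provided that learning with errors (LWE) is hard for polynomial-size circuits. The priors are standard smooth ones, and the data are drawn from the model itself.

Let $\varphi$ be a Gaussian field on a torus with a Matérn or summable power-law spectrum, and let $f(\varphi)$ be measured linearly with white noise. We construct a response of polynomial size for which the posterior mean converges to $\varphi$. Yet no efficient algorithm has an asymptotically smaller mean square error than an observer who sees only an arbitrarily small neighbourhood of one point. This holds for every non-affine analytic $f$ with positive slope whose derivatives grow at most exponentially.

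If the observer is also told the total flux, the same gap holds for log-normal and Poisson log-normal measurements with non-negative response and, in the Poisson case, a known background. It also holds for the log-spectrum of a normal field under a proper version of the spectral smoothness prior. The instruments are specially designed, and no claim is made about any existing one.

## I. Introduction

### A. Correlated signal inference

Reconstructing a field from incomplete data requires its correlation structure, which usually has to be learned from the same data. Enßlin and Knollmüller [1] call this *correlated signal inference* (CSI). They give the logarithmic power spectrum a Gaussian smoothness prior and approximate the joint posterior by minimizing a Gibbs free energy. They treat normal (N), log-normal (LN) and Poisson log-normal (PLN) measurements, each with an arbitrary linear response.

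Their approximation yields overconfident spectra. After a correction, a discrepancy of a few sigma remains in their log-normal example. The critical filter [2], Gibbs sampling [3] and metric Gaussian variational inference [4] make other compromises between accuracy and cost. This raises the question whether any method can be both fast and accurate for every response.

We show that none can, assuming LWE is hard. For suitably designed instruments the data determine the unknown function, but an efficient algorithm cannot get close to it. For the Gaussian priors and analytic link functions specified in Sect. II, the result is a dichotomy. An affine link is solved by the Wiener filter for every response, and every other link is hard for some response. The amplitude of the field may be arbitrarily small, and its power-law spectrum arbitrarily steep.

The mechanism is as follows. The small-scale fluctuations of $s=f(\varphi)$ have local variance proportional to $f'(\varphi)^2$. A linear instrument that samples them therefore also measures a nonlinear function of $s$, which is $s^2$ for the exponential link. We use this to reveal the magnitudes, but not the signs, of many local coefficients of $s$. A few random linear combinations determine the signs, but finding them is a lattice problem. The signs then serve as a key that masks the rest of the image.

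### B. Previous work

Polynomial-time posterior computation has been proved for particular forward maps with stability properties [5, 6].

The closest lower bounds are those of Bandeira, Maillard, Nickl and Wang [7] and of Gupta, Jalal, Parulekar, Price and Xun [8]. The former use Gaussian priors, but they construct a nonlinear forward map and rule out local Markov chains with a cold start. The latter rule out all efficient samplers for a linear measurement, but they build a one-way function into the prior. Here the prior and link are standard, the response is linear, and all efficient algorithms are covered.

Several tools are borrowed:

- LWE is due to Regev [9].
- Replacing a random matrix by an indistinguishable one that loses information follows Refs. [10, 11].
- Lifting uniform residues to Gaussian entries appears in Refs. [12, 13].
- Lemma 5 is a Gaussian analogue of the leftover hash lemma [14].
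- Lemmas 1 and 2 use forms of Bony's paralinearization [15].

The contribution of this work is to find a discrete secret inside a smooth Gaussian field, and to show that linear measurements of $f(\varphi)$ can isolate it.

### C. Structure of this work

Sect. II specifies the models and states the results. Sect. III constructs the instrument. Sect. IV shows that its data determine the field, and Sect. V that efficient algorithms cannot use them. We conclude in Sect. VI. The LN, PLN and N cases are derived in Appendices A, B and C.

## II. Field knowledge and computation

### A. Gaussian field

We write $\langle\cdot\rangle$ for expectations, $u^\dagger v$ for scalar products and $|\cdot|$ for Euclidean norms. Let $\mu$ be the law of a real, centred, stationary Gaussian field $\varphi$ on $(\mathbb R/\mathbb Z)^D$. Its covariance is $\Phi$, and its power spectrum is positive on all of $\mathbb Z^D$, with

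$$P(k)=P_0|k|^{-\gamma}\bigl(1+O(1/|k|)\bigr),\qquad \gamma>D. \tag{1}$$

Put

$$\alpha=\tfrac12(\gamma-D),\qquad \beta=\tfrac12\min(\alpha,1),\qquad r=\lceil\gamma/2\rceil+1 .$$

By Kolmogorov's criterion, $\varphi$ lies almost surely in the Hölder space $C^{\alpha'}$ for every $\alpha'<\alpha$.

The domain of interest $\Omega$ is a closed cube or the whole torus, and $x_0$ is an interior point of it. Errors are measured in the norm $\|\cdot\|$ of $L^2(\Omega)$. A prior for $\varphi|_\Omega$ is *admissible* if it is absolutely continuous with respect to the law under $\mu$ and has $\langle\|\varphi\|^2\rangle<\infty$.

### B. Measurements

A link $f$ is *regular* if it is smooth, $f'>0$, and $|f^{(j)}(t)|\le C_je^{C_j|t|}$ for all $j\ge0$. The field is evaluated at the centres of a regular pixel grid on $\Omega$, and the data are

$$d=R\,f(\varphi)+n . \tag{2}$$

Throughout, $n$ denotes independent standard normal noise. The three cases of Ref. [1] take the following forms.

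**LN.** This is Eq. (2) with $f=\exp$. We also require $R\ge0$ entrywise.

**PLN.** The data are independent Poisson counts with means $Re^\varphi+b$, where $R\ge0$ and $b$ is a known constant background.

**N.** A Gaussian field $\psi$ is measured as $d=R\psi+n$. Its independent real modes are grouped into bands of equal width in $\kappa=\ln|k|$. The bands cover an interval of fixed length, which we identify with $\Omega=[0,\frac12]$. Modes in the band centred at $\kappa$ have variance $e^{\tau(\kappa)}$, and $\tau$ has the smoothness prior

$$\mathcal H(\tau)=\frac1{2\sigma^2}\int\tau''(\kappa)^2\,d\kappa . \tag{3}$$

We make this prior proper by giving $(\tau(0),\tau'(0))$ any density with finite second moments. In this case the unknown function is $\tau$, and we write $\varphi=\tau$.

### C. Efficient algorithms

An *instrument* is a sequence of random responses, indexed by an integer $B\to\infty$ and independent of the field. Its dimensions, entries, background and band multiplicities are bounded by a polynomial in $B$.

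An *efficient algorithm* is a family of possibly randomized circuits of polynomial size. It receives $R$ and $d$ to polynomially many bits and returns a pixelized function $a(R,d)$. This includes all polynomial-time algorithms.

We use the standard decision form of LWE with polynomial modulus, whose hardness Regev [9] related to that of worst-case lattice problems.

**Assumption (LWE).** For every $p>0$ there is a polynomially bounded modulus $q=q(\lambda)$ with the following property. Let $y,a_1,a_2,\ldots$ be independent and uniform in $\mathbb Z_q^\lambda$, and let the $E_i$ be independent centred Gaussians of standard deviation $\lambda^{-p}$. Polynomial-size circuits have negligible advantage in distinguishing polynomially many pairs

$$\bigl(a_i,\ y^\dagger a_i/q+E_i \bmod 1\bigr)$$

from uniform pairs in $\mathbb Z_q^\lambda\times[0,1)$.

### D. Results

For a neighbourhood $U$ of $x_0$, let $\mathcal F_U$ be the $\sigma$-field generated by $\varphi|_U$. The smallest error attainable from this information is

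$$V_U=\bigl\langle\|\varphi-\langle\varphi\mid\mathcal F_U\rangle\|^2\bigr\rangle . \tag{4}$$

**Theorem 1.** *Assume LWE and fix $P$, $\Omega$ and $x_0$. There is one instrument for Eq. (2) such that the following hold for every admissible prior and every regular link with $f'''\ne0$ almost everywhere.*

*(a) The posterior mean recovers the field:*

$$\bigl\langle\|\langle\varphi\mid R,d\rangle-\varphi\|^2\bigr\rangle\to0 .$$

*(b) For every efficient algorithm and every neighbourhood $U$ of $x_0$,*

$$\liminf_{B\to\infty}\ \bigl\langle\|a(R,d)-\varphi\|^2\bigr\rangle\ge V_U .$$

*Moreover, $V_U>0$ whenever $U$ is not dense in $\Omega$.*

An analytic regular link fails the condition on $f'''$ only if it is a polynomial of degree at most two. Since $f'>0$ on $\mathbb R$, it is then affine. For an affine link and the prior $\mu$, the Wiener filter gives the exact posterior for every $R$. This is the dichotomy announced in Sect. I.

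**Theorem 2.** *Assume LWE, and enlarge $\mathcal F_U$ by the total flux $F=\int_\Omega e^\varphi$. In each of the following cases there is an instrument for which the conclusions of Theorem 1 hold:*

- *LN and PLN, with any admissible prior;*
- *N, with the proper smoothness prior above and any $\sigma>0$.*

*In case N there is also an instrument for which no efficient algorithm computes the posterior mean of a directly observed mode of $\psi$ with error tending to zero in probability.*

In the LN and PLN cases the spectrum of $\varphi$ is known to the algorithm. Both theorems also exclude efficient posterior sampling with vanishing total variation error. By (a), such a sample, truncated in norm, would violate (b).

## III. Instrument construction

### A. Conventions

We work under $\mu$ until Sect. V D. Constants $C$ do not depend on $B$. The notation $X=O_P(x)$ means that $X/x$ is tight, after maximizing over window indices where these occur. "With high probability" means with probability tending to one.

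An *experiment* is a joint law of $(\varphi,R,d)$. A *test* is a sequence of functions of $(\varphi,R,d)$ that are uniformly bounded and uniformly Lipschitz in $\varphi\in L^2$.

Two experiments are *equivalent* if the expectations of every test differ by $o(1)$. This holds if their total variation distance vanishes after a change of $\varphi$ that tends to zero in probability.

They are *indistinguishable* if the same holds for those tests that, for each fixed $\varphi$, are computable by a circuit of one fixed polynomial size. Rounding to polynomially many bits causes negligible errors and is suppressed.

### B. Windows

Let $\theta>0$ be a constant, to be fixed in Sect. V C. Set

$$\begin{gathered}
m=\lceil\theta B/\ln B\rceil,\qquad \eta=B^{-18-2/\theta},\qquad K=\lceil\eta^{-1/\beta}\rceil,\\
h^\beta=\eta K^{-D/2}B^{-3},\qquad \varepsilon=h^\alpha,\qquad M=\lceil(\eta\varepsilon^2)^{-2}\rceil .
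\end{gathered} \tag{5}$$

These numbers and their inverses are polynomially bounded. The *windows* $W_1,\dots,W_B$ are cubes of side $h$ centred at $x_i=x_0+(2ih,0,\dots,0)$. Their union shrinks to $x_0$. Write $(u,v)_i=h^{-D}\int_{W_i}uv$, with norm $\|\cdot\|_i$.

On $[-\frac12,\frac12]^D$, choose an orthonormal basis $e_1,\dots,e_{J-1}$ of the polynomials of degree less than $r$. Let $e_J$ be the normalized Legendre polynomial of degree $r$ in the first coordinate, which is orthogonal to the others. We transport these functions to each window by translation and scaling, and let $\Pi_i$ project onto the first $J-1$ of them.

On $W_i$, decompose $s=f(\varphi)$ as

$$s=\Pi_is+\delta_i,\qquad \delta_i=\varepsilon\xi_ie_J+s_i^\perp,\qquad \xi_i=(e_J,s)_i/\varepsilon . \tag{6}$$

The secret will be the vector of signs $z_i=\operatorname{sign}\xi_i$. We also define

$$\chi_i=(e_J,\varphi)_i/\varepsilon,\qquad Q_i=(1,f'(\varphi)^2)_i=(1,g(s))_i,\qquad g=(f'\circ f^{-1})^2 .$$

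Differentiation gives $g''\circ f=2f'''/f'$. This is the origin of the condition on $f'''$.

Fix a smooth cutoff $\omega$ that is supported in $(-1,1)^D$ and equals one on $[-\frac12,\frac12]^D$. For $\zeta=(\zeta_1,\dots,\zeta_B)\in(\mathbb R^J)^B$ put

$$v_\zeta(x)=\varepsilon\sum_{i,l}\zeta_{il}\,(\omega e_l)\Bigl(\frac{x-x_i}h\Bigr).$$

The supports for different $i$ are disjoint, and $\varepsilon^2h^D=h^\gamma$. The bound $1/P(k)\le Ch^{-\gamma}(1+|hk|^{2r})$ therefore gives

$$v_\zeta^\dagger\Phi^{-1}v_\zeta=:\zeta^\dagger\Gamma\zeta\le C|\zeta|^2 . \tag{7}$$

The matrix $\Gamma$ is positive definite.

**Lemma 1.** *After rescaling $W_i$ to the unit cube, $(1-\Pi_i)\varphi$ has $C^\beta$ norm $O_P(B\varepsilon)$. In supremum norm on $W_i$,*

$$\delta_i=f'(\varphi(x_i))\,(1-\Pi_i)\varphi+O_P(B\varepsilon h^\beta). \tag{8}$$

*With $\bar s_i=(1,s)_i$,*

$$Q_i=(1,g(\Pi_is))_i+\tfrac12g''(\bar s_i)\bigl(\varepsilon^2\xi_i^2+\|s_i^\perp\|_i^2\bigr)+O_P(B^2\varepsilon^2h^\beta). \tag{9}$$

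*The Gaussian vector $\chi$ has covariance at most $C\mathbb 1$, and with high probability*

$$\min_i|\xi_i|\ge B^{-2},\qquad |\xi|\le B. \tag{10}$$

*Proof.* Since $1/h$ is polynomially bounded, there is a fixed non-integer $\alpha'\in(\beta,\alpha)$ with $h^{\alpha'}\le B\varepsilon$. Let $T_i$ be the Taylor polynomial of $\varphi$ at $x_i$ of degree $\lfloor\alpha'\rfloor<r$. The rescaled remainder $\varphi-T_i$ has $C^\beta$ norm $O_P(h^{\alpha'})$. Applying $1-\Pi_i$ proves the first claim.

For any smooth function $H$,

$$H(\varphi)=H(T_i)+H'(\varphi(x_i))(\varphi-T_i)+O_P(B\varepsilon h^\beta).$$

The coefficients of $T_i$ are $O_P(1)$. Hence $H(T_i)$ differs from a polynomial of degree less than $r$ by $O_P(h^r)$, and $h^r\le\varepsilon h$. This proves Eq. (8) with any smooth $H$ in place of $f$.

Taking $H=g'\circ f$ gives

$$(g'(s),\delta_i)_i=((1-\Pi_i)g'(s),\delta_i)_i=g''(\bar s_i)\|\delta_i\|_i^2+O_P(B^2\varepsilon^2h^\beta).$$

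Since $B\varepsilon\le h^\beta$, Taylor expansion also gives

$$g(\Pi_is)=g(s)-g'(s)\delta_i+\tfrac12g''(\bar s_i)\delta_i^2+O_P(B^2\varepsilon^2h^\beta).$$

Averaging over $W_i$ yields Eq. (9).

Next write $\sum_i t_i\chi_i=u^\dagger\varphi$, so that $\|u\|^2=h^{-\gamma}|t|^2$. By Rodrigues' formula, $u=h^r\partial_1^r\tilde u$ with $\|\tilde u\|\le C\|u\|$. We have $P(k)|hk|^{2r}\le Ch^\gamma$ for $|k|\le1/h$, and $P(k)\le Ch^\gamma$ for larger $k$. Thus $u^\dagger\Phi u\le C|t|^2$.

Conversely, the functional $\chi_i$ equals one on the function $v_\zeta$ whose only nonzero coefficient is $\zeta_{iJ}=1$. Cauchy–Schwarz and Eq. (7) give $\langle\chi_i^2\rangle\ge1/C$. So $\min_i|\chi_i|\ge B^{-3/2}$ with high probability, while $|\chi|=O_P(\sqrt B)$. Eq. (8) gives $\xi_i=f'(\varphi(x_i))\chi_i+O_P(B^{-2})$, and Eq. (10) follows. ∎

### C. Idealized data

Divide each window into $K^D$ equal cells. Divide $\Omega$ into $m'=\lfloor B^{1/(2D)}\rfloor^D$ equal cubes, and let $I\in\mathbb R^{m'}$ be the image formed by the averages of $s$ over these cubes.

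Let $A\in\mathbb R^{m\times B}$ and $A'\in\mathbb R^{m'\times B}$ have independent standard normal entries. They are the only random part of the instrument, and they are public. The *idealized experiment* has six groups of data.

1. $d^{(1)}$: the coefficients $(e_l,s)_i$ for $l<J$, with noise $\eta\varepsilon^2n$.
2. $d^{(2)}$: the coefficients of $s_i^\perp$ along the $\|\cdot\|_i$-normalized cell indicators, with noise $\eta\varepsilon K^{-D/2}n$.
3. $d^{(3)}$: for each window, $M$ centred Gaussians of variance $1+Q_i$, independent given $\varphi$.
4. $d^{(4)}=A\xi+\eta n$.
5. $d^{(5)}=A'\xi+B^{-6}I+B^{-7}n$.
6. $d^{(6)}=Y+\eta_0n$, where $\eta_0$ is any fixed negative power of $B$.

For Theorem 1 we take $Y=0$, so that the last datum is void. Appendix A uses $Y=\ln F$.

Groups 1, 2, 4 and 5 are linear measurements of $s$. We now realize group 3 by linear measurements as well.

### D. Measuring the local variance

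Let $L\ge1/h$ and $\Lambda\ge4L$ be integers. Choose smooth functions $0\le w_i\le h^{-D/2}$ supported in $W_i$. We require that $w_i=h^{-D/2}$ outside a fraction $O(1/L)$ of $W_i$, and that its derivatives of order $j$ are $O(h^{-D/2}(L/h)^j)$. Define

$$u_{ij}(x)=\sqrt{2/P(k_j)}\;w_i(x)\cos(2\pi k_j\cdot x),\qquad k_j=(j\Lambda,0,\dots,0),\quad 1\le j\le M. \tag{11}$$

**Lemma 2.** *Let $L$, and then $\Lambda$, be sufficiently large fixed powers of $B$. Replacing $d^{(3)}_{ij}$ by $u_{ij}^\dagger s+n$ gives an equivalent experiment.*

*Proof.* Split $\varphi=\varphi_\le+\varphi_>$ at $|k|=L$. Let $P_>$ be the spectrum of $\varphi_>$, and put $c_0=\sum P(k)$ and $c_>=\sum P_>(k)=O(L^{-2\alpha})$. Write

$$s=s_L+t_L\varphi_>+\rho,\qquad s_L=\langle f(\varphi)\mid\varphi_\le\rangle,\qquad t_L=\langle f'(\varphi)\mid\varphi_\le\rangle .$$

Both $s-s_L$ and $f'(\varphi)-t_L$ have $L^2$ norm $O_P(L^{-\alpha})$.

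*The remainder.* Expand $f(\varphi)$ in Hermite polynomials, with coefficients $f_p=\langle f^{(p)}(\varphi(x))\rangle$. The field $\rho$ consists of the terms of order at least two in $\varphi_>$. In terms of the covariance functions $C_\le$ and $C_>$ of the two parts, its covariance is

$$\sum_{p\ge2}\frac{f_p^2}{p!}\sum_{j=2}^p\binom pjC_\le^{\,p-j}C_>^{\,j}.$$

Since $\binom pj\le p^2\binom{p-2}{j-2}$, its spectrum is at most

$$\sum_{p\ge2}\frac{p^2f_p^2}{p!}\,P^{*(p-2)}*P_>*P_> .$$

If $p$ wavevectors sum to $k$, one of them has length at least $|k|/p$. Bound its factor by $Cp^\gamma P(k)$ and sum over the others, at least one of which carries $P_>$. The convolution is then at most $Cp^{\gamma+1}c_0^{p-2}c_>P(k)$.

The resulting series converges, because $\sum_pf_{p+j}^2c_0^p/p!=\langle f^{(j)}(\varphi(x))^2\rangle$ is finite for every $j$. Thus

$$P_\rho(k)\le CL^{-2\alpha}P(k). \tag{12}$$

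*The leading term.* For $k=\pm k_j$ and all $k'$,

$$\Bigl|\sqrt{P_>(k+k')/P(k)}-1\Bigr|\le C(1+|k'|)^r/|k| , \tag{13}$$

and the same holds with $P$ in place of $P_>$. For $|k'|\le|k|/2$ this follows from Eq. (1). Otherwise the left side is $O(|k|^{\gamma/2})$, and $r\ge\gamma/2+1$.

The $H^r$ Sobolev norms of $w_i$, $w_is_L$ and $w_it_L$ are $O_P(L^C)$. This follows from the chain rule, the growth bounds on $f$, and the Gaussian moments of the derivatives of $\varphi_\le$. Consequently $u_{ij}^\dagger s_L=O_P(L^C/\Lambda)$. For large $\Lambda$, Eqs. (12) and (13) give $\langle(u_{ij}^\dagger\rho)^2\rangle\le CL^{-2\alpha}$.

Given $\varphi_\le$, the remaining terms $u_{ij}^\dagger(t_L\varphi_>)$ are jointly Gaussian. By Eq. (13), their covariances agree up to $O_P(L^C/\Lambda)$ with the scalar products of the functions $\sqrt2\,w_it_L\cos(2\pi k_j\cdot x)$.

These scalar products vanish between different windows. Within one window they equal $\delta_{jj'}\int w_i^2t_L^2$, plus Fourier coefficients of $w_i^2t_L^2$ at nonzero multiples of $k_1$. The latter are $O_P(L^C/\Lambda)$. Finally,

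$$\Bigl\langle\Bigl|\int w_i^2t_L^2-Q_i\Bigr|\Bigr\rangle\le C\bigl(L^{-1}+h^{-D}L^{-\alpha}\bigr).$$

*Comparison.* Consider a third experiment that depends on the field only through $\varphi_\le$. It uses $s_L$ in groups 1, 2, 4 and 5, the variances $1+\int w_i^2t_L^2$ in group 3, and $Y(\varphi_\le)$ in group 6.

Normalize all noise variances to one. For Gaussians whose covariances are at least $\mathbb 1$, the total variation distance is at most a constant times the sum of the Euclidean distance of the means and the Frobenius distance of the covariances.

The number of data, $1/\eta_0$ and the norms of the rows outside group 3 are $O_P(B^{C'})$, with $C'$ independent of $L$ and $\Lambda$. After increasing $C'$, the errors above therefore total

$$O_P\bigl(B^{C'}(L^{-\beta}+L^C/\Lambda)\bigr).$$

This tends to zero if we choose first $L$ and then $\Lambda$ large. In both experiments of the lemma, the joint law of $\varphi_\le$, $A$, $A'$ and the data is then at vanishing total variation distance from that in the third. ∎

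After division by the noise levels, groups 1 to 5 now have the form $u^\dagger s+n$. The rows $u$ are supported in $\Omega$ and polynomially bounded, provided we set $R=0$ in the negligible event that an entry of $A$ or $A'$ exceeds $B$ in modulus.

Define the entries of $R$ by integrating each row over the pixels. Since $s\in C^\beta$, a sufficiently fine polynomial grid changes the data law by $o(1)$ in total variation. This completes the instrument of Theorem 1. None of the choices depends on $f$.

## IV. Recovering the field

**Lemma 3.** *In the idealized experiment there is an estimator that converges to $\varphi$ in probability.*

*Proof.* We recover the magnitudes, then the signs, and then the image.

Group 1 gives $\Pi_is$ with error $O_P(B\eta\varepsilon^2)$. The sample variances in group 3 give $Q_i$ with the same error.

By Lemma 1, $s_i^\perp$ differs from its cell averages by $O_P(B\varepsilon(K^{-\beta}+h^\beta))=O_P(B\eta\varepsilon)$. Group 2 therefore gives $\|s_i^\perp\|_i$ with this error, and its square with error $O_P(B^2\eta\varepsilon^2)$.

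The numbers $g''(\bar s_i)$ converge uniformly to $g''(s(x_0))$, which is almost surely nonzero. We can thus solve Eq. (9) for $\xi_i^2$, with error $O_P(B^2\eta)$. Taking square roots of positive parts gives estimates $\ell_i=|\xi_i|+O_P(B\sqrt\eta)$ that are independent of $A$.

Among the $2^B$ vectors $x=(\pm\ell_i)_i$, choose the vector $\hat\xi$ that minimizes $|d^{(4)}-Ax|$. The operator norm of $A$ is $O_P(\sqrt B)$, so the true signs have residual $O_P(B^2\sqrt\eta)$. Hence $|A(\hat\xi-\xi)|=O_P(B^2\sqrt\eta)$.

For any fixed $v$, the independence of the rows of $A$ gives

$$\Pr\bigl(|Av|<B^{-1/\theta}|v|\bigr)\le B^{-m/\theta}\le e^{-B}.$$

A union bound over the $2^B$ candidates yields

$$|\hat\xi-\xi|=O_P(B^{2+1/\theta}\sqrt\eta)=O_P(B^{-7}).$$

It follows that $B^6(d^{(5)}-A'\hat\xi)=I+O_P(B^{-1/2})$. Since $m'\to\infty$ and $s$ is continuous, this recovers $s$ uniformly on $\Omega$. Applying $f^{-1}$ recovers $\varphi$. ∎

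## V. Hiding the field

### A. Entropy of the signs

We first show that the signs remain uncertain even if much more than groups 1 to 3 is revealed. Gaussian projection gives

$$\varphi=\varphi^\circ+v_\zeta,$$

where $\zeta$ has covariance $\Gamma^{-1}$ and is independent of $\varphi^\circ$. Put $c_i=((e_l,s)_i/\varepsilon)_{l\le J}$, so that $c_{iJ}=\xi_i$.

For fixed $\varphi^\circ$, the vector $c_i$ depends only on $\zeta_i$. Its Jacobian is

$$(\mathcal J_i)_{ll'}=(e_le_{l'},f'(\varphi))_i .$$

This matrix is symmetric and positive definite. So $\zeta_i\mapsto c_i$ is the gradient of a strictly convex function and a diffeomorphism onto its image. On the product of these images, the conditional density of $c$ is proportional to

$$\exp\bigl(-\tfrac12\zeta^\dagger\Gamma\zeta\bigr)\Big/\prod_i\det\mathcal J_i . \tag{14}$$

Let $\mathcal O$ consist of $\varphi^\circ$, all $c_{il}$ with $l<J$, and all $|\xi_i|$. The pair $(\mathcal O,z)$ determines $\varphi$. The conditional law $\pi(z\mid\mathcal O)$ is proportional to Eq. (14) at the corresponding points.

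**Lemma 4.** *There is a constant $c_*>0$, depending only on $P$, such that the true signs satisfy $\pi(z\mid\mathcal O)\le e^{-c_*B}$ with high probability.*

*Proof.* The Gaussian vectors $\chi$ and $\Gamma\zeta$ have bounded covariance operators, by Lemma 1 and Eq. (7). By Chebyshev's inequality their squared norms are at most $CB$ with high probability. Hence there is a constant $N$, depending only on $P$, such that at least $B/2$ windows satisfy

$$|\chi_i|\le N,\qquad |(\Gamma\zeta)_i|\le N .$$

Call these windows good.

Put $j_0=f'(\varphi(x_0))$. With high probability, Eq. (8) gives $|\xi_i|\le2Nj_0$ in every good window. By continuity, we also have $j_0/2\le\mathcal J_i\le2j_0$ throughout the ball of radius $9N$ around each $\zeta_i$, again with high probability.

By strong convexity, the image of this ball contains the open ball of radius $9Nj_0/2$ around $c_i$. For a good window, that includes the point with the sign of $\xi_i$ reversed.

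Now reverse the signs in any set $S$ of good windows. This moves $\zeta_i$ by at most $9N$ for $i\in S$ and leaves the other blocks fixed. By Eq. (7), the exponent in Eq. (14) decreases by at most $(9+41C)N^2|S|$. The product of determinants grows by a factor of at most $4^{J|S|}$.

The new sign vector thus has probability at least $e^{-C_1|S|}\pi(z\mid\mathcal O)$, for a constant $C_1$ depending only on $P$. Summing over $S$ gives

$$1\ge\pi(z\mid\mathcal O)\,(1+e^{-C_1})^{B/2}. \qquad ∎$$

### B. A Gaussian mask

The next lemma shows that $A'\xi$ conceals a small shift when $\xi$ is sufficiently uncertain, even if $A'$ is known.

**Lemma 5.** *Let $\pi$ be a measure of mass $|\pi|\le1$ on finitely many vectors $\xi\in\mathbb R^B$. Suppose that they have norms at most $B$ and mutual distances at least $B^{-2}$. Given $A'$, let $p$ be the density, of mass $|\pi|$, of $A'\xi+B^{-7}n$. For every fixed $t$ with $|t|_\infty\le B^{-5}$,*

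$$\bigl\langle\|p(\cdot-t)-p\|_1\bigr\rangle_{A'}\le CB^{-1/2}|\pi|+e^{o(B)}\Bigl(\sum_\xi\pi(\xi)^2\Bigr)^{1/2}, \tag{15}$$

*uniformly in $\pi$ and $t$.*

*Proof.* Let $F_a$ be the Fejér kernel on $\mathbb R$, the probability density with Fourier transform $(1-|k|/a)_+$. Consider the kernel

$$(BF_{B^4}-F_{B^3})/(B-1).$$

Its transform lies in $[0,1]$ and equals one for $|k|\le B^3$. Its $L^1$ norm is at most $(B+1)/(B-1)$, and that of its derivative is $O(B^4)$.

Let $\mathcal K$ be its $m'$-fold tensor product. Since $m'\le\sqrt B$,

$$\|\mathcal K(\cdot-t)-\mathcal K\|_1\le Cm'B^4|t|_\infty\le CB^{-1/2}.$$

So the shift changes $p*\mathcal K$ by at most $CB^{-1/2}|\pi|$ in $L^1$.

The difference $p-p*\mathcal K$ contains only frequencies with $|k|\ge B^3$. For these,

$$\begin{aligned}
\langle|\hat p(k)|^2\rangle_{A'}&=e^{-B^{-14}|k|^2}\sum_{\xi,\xi'}\pi(\xi)\pi(\xi')\,e^{-|k|^2|\xi-\xi'|^2/2}\\
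&\le e^{-B^{-14}|k|^2}\Bigl(\sum_\xi\pi(\xi)^2+|\pi|^2e^{-B^2/2}\Bigr).
\end{aligned}$$

Apply Plancherel's theorem, and then Cauchy–Schwarz on the box $[-B^2,B^2]^{m'}$. Together they cost a factor $B^{O(m')}=e^{o(B)}$. Outside the box, the expected masses of $p$ and of its shift are at most $|\pi|e^{-B^2/C}$, by the Gaussian tail bound. Adding these contributions proves Eq. (15). ∎

### C. Removing the image

We now fix $\theta=c_*/14$. This is not circular, since $c_*$ does not depend on $\theta$.

**Proposition 6.** *Assume LWE. The idealized experiment is indistinguishable from one in which $\varphi\sim\mu$ and $(A,A',d)$ depends on $\varphi$ only through $Y$ and the restriction of $\varphi$ to the windows.*

*Proof.* We modify the experiment in four steps.

*Step 1: replace $A$.* Take the LWE dimension $\lambda=\lceil\sqrt B\rceil$, and an inverse polynomial noise level of at most $\eta B^{-3}$. Draw $a_1,\dots,a_B$, secrets $y_1,\dots,y_m$ and errors $E_{ji}$ as in the assumption.

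When Eq. (10) holds, draw each $A_{ji}$ independently from the standard Gaussian restricted to the discrete set

$$B^3|\xi_i|A_{ji}\equiv y_j^\dagger a_i/q+E_{ji}\pmod 1 . \tag{16}$$

Otherwise leave $A$ Gaussian. This set has spacing between $B^{-4}$ and $B^{-1}$. The draw can therefore be made efficiently, and all entries are at most $B$ in modulus with high probability.

Suppose the right side of Eq. (16) were uniform. By Poisson summation, each entry would then have the standard Gaussian density up to a factor $1+O(e^{-B^2})$. By LWE, applied to one row at a time, the actual right sides are indistinguishable from independent uniform variables.

A test with non-vanishing advantage would keep this advantage for some fixed values of $\varphi$, $A'$ and the measurement randomness. Building these values into the circuit gives an LWE distinguisher. The modified experiment is therefore indistinguishable from the idealized one. Note that the new $A$ depends on the field only through the magnitudes $|\xi_i|$.

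*Step 2: compress groups 4 and 6.* Put $\vartheta=\sum_iz_ia_i\bmod q$. Multiplying Eq. (16) by $z_i$ and summing gives

$$B^3(A\xi)_j=N_j+\frac{y_j^\dagger\vartheta\bmod q}{q}+\sum_iz_iE_{ji}. \tag{17}$$

The $N_j$ are integers, and $|N_j|\le B^6$ with high probability.

The vector formed by the last terms has norm $O_P(\eta/B)$. Dropping it from $d^{(4)}$ costs $o(1)$ in total variation. The same holds for rounding $Y$ to a multiple of $\eta_0/B$ in $d^{(6)}$.

Call the triple of $\vartheta$, $(N_j)_j$ and the rounded $Y$ the *label*. Groups 4 and 6 now depend on the signs only through the label. With high probability $|Y|\le B$, and the label lies in a fixed set of size at most

$$q^\lambda\,(2B^6+1)^m\,(2B^2/\eta_0+3)\le e^{7\theta B}=e^{c_*B/2}. \tag{18}$$

*Step 3: introduce a replica.* Given $\mathcal O$, draw an independent sign vector from $\pi(\cdot\mid\mathcal O)$, and let $\varphi'$ be the corresponding field. It has law $\mu$, so Lemma 1 applies to it.

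The two fields agree outside the supports of the cutoffs, and both have tight $C^\beta$ norms. Hence $\|\varphi-\varphi'\|_\infty=O_P(h^\beta)$.

They share $\Pi_is$ and $|\xi_i|$, and $(1-\Pi_i)(\varphi-\varphi')$ is a multiple of $e_J$. Eqs. (8) and (9) therefore give

$$\|s_i^\perp-s_i'^\perp\|_i=O_P(B\varepsilon h^\beta),\qquad |Q_i-Q_i'|=O_P(B^2\varepsilon^2h^\beta).$$

Now generate groups 1 to 3, and the image $I$ in group 5, from $\varphi'$ instead of $\varphi$. Group 1 is unchanged. The conditional total variation errors in groups 2, 3 and 5 are, respectively,

$$O_P\bigl(B^{3/2}K^{D/2}h^\beta/\eta\bigr),\qquad O_P\bigl(B^{5/2}h^\beta/\eta\bigr),\qquad O_P\bigl(B^{5/4}h^\beta\bigr).$$

All three vanish by Eq. (5). By the Lipschitz property, we may also evaluate tests at $\varphi'$.

*Step 4: remove the image.* Condition on $\mathcal O$, $\varphi'$, $A$ and the LWE variables. The true signs still have law $\pi(\cdot\mid\mathcal O)$, and they enter the data only through the label and $A'\xi$. The matrix $A'$ is still Gaussian and independent of them.

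The shift $t=B^{-6}I(\varphi')$ is now fixed. With high probability, $|t|_\infty\le B^{-5}$ and Eq. (10) holds.

Discard the sign vectors that have probability above $e^{-c_*B}$ or a label outside the set counted in Eq. (18). By Lemma 4, their expected mass is $o(1)$. Split the remaining measure into parts $\pi_\ell$ according to the label $\ell$. Cauchy–Schwarz gives

$$\sum_\ell\Bigl(\sum_z\pi_\ell(z)^2\Bigr)^{1/2}\le e^{-c_*B/2}\sum_\ell|\pi_\ell|^{1/2}\le e^{-c_*B/4}.$$

Apply Lemma 5 to each part and sum. Removing $t$ from group 5 changes the joint law of $A'$, the label and the data by $o(1)$ in total variation.

Finally, undo Steps 3 and 2 with the image omitted. In the resulting experiment $A$ is given by Eq. (16), and $d^{(5)}=A'\xi+B^{-7}n$. Apart from $Y$, everything is generated from the field on the windows. ∎

### D. Proof of Theorem 1

Let $\nu$ be an admissible prior.

*Part (a).* Lemmas 2 and 3 give an estimator that is consistent in probability under $\mu$. By absolute continuity it is consistent under $\nu$.

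Project it onto the $L^2$ ball of radius $N$. Its limiting mean square error is then at most $\langle\|\varphi\|^2\mathbb 1_{\|\varphi\|>N}\rangle_\nu$. The posterior mean does at least as well, and we let $N\to\infty$.

*Part (b).* Put $\Psi=\varphi-\langle\varphi\mid\mathcal F_U\rangle_\nu$. From $\|a-\varphi\|^2\ge2(\varphi-a)^\dagger\Psi-\|\Psi\|^2$ we obtain

$$\langle\|a-\varphi\|^2\rangle_\nu\ge V_U-2\langle a^\dagger\Psi\rangle_\nu .$$

It suffices to show that $\langle a^\dagger\Psi\rangle_\nu\to0$ along any subsequence on which $\langle\|a\|^2\rangle_\nu$ is bounded.

Let $a_N$ be the projection of $a$ onto the ball of radius $N$. The function $(d\nu/d\mu)\Psi$ can be approximated in $L^1(\mu;L^2(\Omega))$ by bounded Lipschitz functions of $\varphi$. Their scalar products with $a_N$ are efficient tests.

By Lemma 2 and Proposition 6, $\langle a_N^\dagger\Psi\rangle_\nu$ therefore differs by $o(1)$ from its value in the experiment of Proposition 6. Once all windows lie in $U$, that value is zero, because the data there are conditionally independent of $\varphi$ given $\mathcal F_U$.

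The truncation error satisfies

$$|\langle(a-a_N)^\dagger\Psi\rangle_\nu|\le\langle\|a\|^2\rangle_\nu^{1/2}\,\bigl\langle\|\Psi\|^2\mathbb 1_{\|a\|>N}\bigr\rangle_\nu^{1/2}.$$

This tends to zero uniformly as $N\to\infty$, since $\Pr(\|a\|>N)\le C/N^2$. This proves (b).

*Positivity.* It suffices to treat the larger $\sigma$-field that includes $F$. If $V_U=0$, then $\varphi|_\Omega$ is determined by $(\varphi|_U,F)$ on a set of positive $\mu$-measure.

Choose independent smooth functions $v_1,v_2\ge0$ supported in $\Omega\setminus\overline U$. By Gaussian projection, the set meets some plane $\{\varphi^\circ+t_1v_1+t_2v_2\}$ in positive area. On this intersection $F$ must be injective.

But $\partial F/\partial t_1>0$, so $(F,t_2)$ are smooth coordinates on the plane. By Fubini's theorem, some level line of $F$ meets the set in positive length. This is a contradiction. ∎

## VI. Conclusion

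If LWE is hard, no efficient algorithm computes the posterior for every linear response in the N, LN or PLN models of Sect. II. This holds on typical data, with the correct prior, and with polynomial signal-to-noise ratio. For the instruments constructed here, the exact posterior mean has vanishing error, while the error of every efficient algorithm stays bounded away from zero. Neither a richer variational family nor a better optimizer or sampler can close this gap in polynomial time.

A general guarantee for field inference must therefore restrict the instrument, change the prior, or ask for less than the posterior mean. For example, a log-concave prior on the intensity itself makes the LN and PLN posteriors log-concave, so the obstruction found here does not arise.

Our instruments are artificial, their polynomial exponents are large, and the proof uses the power-law tail of the prior. We do not claim that this mechanism explains the discrepancy seen in Ref. [1]. Whether pure Fourier sampling or convolution with a point spread function can be hard remains open.

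## Appendix A: Log-normal model

Take $f=\exp$ and $Y=\ln F$. We must make the response non-negative. Adding a large constant to every row does this, but it also reveals $F$ very precisely. We first show that this is harmless.

By the proof of Lemma 2, the noiseless data in group 3 have norm $O_P(\sqrt{BM})$. The full vector $x$ of normalized noiseless data in groups 1 to 5 thus has norm $O_P(B^C)$, with $C$ independent of $L$ and $\Lambda$. Choose $\eta_0=B^{-C-1}$, and afterwards choose $L$ and $\Lambda$.

Let $t=\eta_0n$ be the noise of group 6. Since $P(0)>0$, the law of $\varphi+t$ is at vanishing total variation distance from $\mu$. This shift changes $Y$ to $Y+t$ and $x$ to $e^tx$, and $|e^tx-x|\to0$ in probability. The experiment with the noisy datum $Y+t$ is therefore equivalent to the one in which $F$ is observed exactly.

Let $\Upsilon$ be a polynomial bound on the supremum norms of all rows. Add $\Upsilon$ to each row on $\Omega$, and append a constant row $\Upsilon'$. The data become

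$$x_j+\Upsilon F+n,\qquad \Upsilon'F+n .$$

They can be generated efficiently from the original data and $F$. The proof of Theorem 1(b) thus applies, with $F$ included in $\mathcal F_U$.

Conversely, subtract $\Upsilon/\Upsilon'$ times the last datum from the others. If $\Upsilon'$ is a sufficiently large power of $B$, this returns the original data up to vanishing total variation error. So part (a) holds as well. Pixelizing as in Sect. III D proves the LN case of Theorem 2.

## Appendix B: Poisson log-normal model

Let $R\ge0$ be the response of Appendix A, and put $x=Re^\varphi$. Use the response $\sqrt b\,R$ and background $b$, so that the counts have means $b+\sqrt b\,x_j$.

We use a standard local limit bound, which follows from Stirling's formula. A Poisson variable of mean $u$, plus an independent uniform variable on $[-\frac12,\frac12]$, is within total variation distance $C/\sqrt u$ of the Gaussian with mean and variance $u$.

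Add such a uniform variable to each count, subtract $b$ and divide by $\sqrt b$. The result is within

$$C\sum_j(1+x_j)/\sqrt b \tag{B1}$$

of the law of $x+n$. This tends to zero in probability if $b$ is a sufficiently large power of $B$.

The inverse transformation rescales and rounds. Both transformations are efficient, so (a) and (b) pass from the LN case to the PLN case.

## Appendix C: Normal field with unknown spectrum

### 1. The smoothness prior is admissible

Take $D=1$, $P(0)=1$ and $P(k)=\sigma^2(2\pi k)^{-4}$ for $k\neq0$. Under $\mu$, the process $\varphi'-\varphi'(0)$ is $\sigma$ times a Brownian bridge on $[0,1]$. Its law on $[0,\frac12]$ is equivalent to that of $\sigma$ times Brownian motion.

Given this restriction, $(\varphi(0),\varphi'(0))$ is a non-degenerate Gaussian. Indeed, $\varphi'(0)$ is $-\sigma$ times the integral of the whole bridge, and $\varphi(0)$ contains the independent zero mode.

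Under the prior of Eq. (3), $\tau'-\tau'(0)$ is $\sigma$ times Brownian motion, and the initial values have a density. This prior is therefore admissible.

### 2. Field measurement

Take the LN response $R\ge0$ for this spectrum, identify its pixels with spectral bands, and put $x=Re^\tau$. For each row $j$, record $b$ data

$$d_{jl}=\sum_k\bigl(R_{jk}\sqrt{2/b}\bigr)^{1/2}\psi_{k,jl}+n,\qquad 1\le l\le b .$$

Here the $\psi_{k,jl}$ are distinct modes of band $k$. Only polynomially many modes per band are needed. They are available if the physical interval of $\kappa$ starts at a sufficiently large multiple of $\ln B$.

Given $\tau$, the data are independent, with variances $1+\sqrt{2/b}\,x_j$. By Stirling's formula, the $\chi^2_b$ law is within total variation distance $C/\sqrt b$ of the Gaussian with the same mean and variance. Hence the statistics

$$\Bigl(\sum_ld_{jl}^2-b\Bigr)\Big/\sqrt{2b}$$

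are within the distance in Eq. (B1) of $x+n$.

Given these statistics, each block of data is uniform on a sphere and can be generated efficiently. If $b$ is a sufficiently large power of $B$, (a) and (b) pass from the LN case to case N.

### 3. Posterior mean of the field

Extend the instrument by one datum $y=\psi_*+n$, where $\psi_*$ is an unused mode of a uniformly random band $k$. Put $p_k=e^{\tau(\kappa_k)}$ and $w_k=p_k/(1+p_k)$. By (a) and the continuity of $\tau$, the posterior mean of $\psi_*$ differs from $yw_k$ by an amount that tends to zero in probability.

Suppose that an efficient algorithm computed this mean with error tending to zero in probability. Replace $y$ by an independent standard normal variable. The likelihood ratio of this replacement is at most $\sqrt{1+p_k}$, which is tight. So the output still approximates $yw_k$.

Dividing by $y$ estimates $w_k$, and hence $\tau(\kappa_k)$, from the original data alone. Do this for every band and clip the results to $[-N,N]$. For large $N$, the resulting efficient estimator has limiting mean square error below $V_U$, for a small neighbourhood $U$. This contradicts (b) and completes the proof of Theorem 2. ∎
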